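# Eigenfunctions in Multi-dimensional Eigenspaces: Exact Limits for Spatial Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for individual eigenfunctions usually require a simple eigenvalue. We determine what remains true at an eigenvalue of known multiplicity $r$ that is separated from the rest of the spectrum. The data are Gaussian surfaces observed with noise on a grid, and the eigenspace obeys a roughness bound that admits $D$ spatial frequencies. We ask with what probability, uniformly in the covariance, an estimator can lie within a small tolerance of one non-random eigenfunction, up to sign. As sample and grid grow, the best probability tends to $1/(D-r+1)$ for even $r$. For odd $r$ it tends to $2/(r+1)$, provided $D$ exceeds a threshold depending only on $r$.

## 1 Introduction

In laboratory diagnostics, the principal components of measured surfaces are plotted, interpreted and compared from one run of an instrument to the next. Such a comparison presupposes that every run estimates the same function. But which function is being estimated when the eigenspace has several dimensions?

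Winzenborg [2011] extends the functional principal component analysis (FPCA) of Yao et al. [2005] to spatial data and meets this question in her test case. The first five eigenspaces of the spatial Wiener process have dimensions $1,2,2,2,3$. Her Theorem 17 gives rates for the eigenfunctions of simple eigenvalues. At a multiple eigenvalue her proof stops at the projection onto the eigenspace, since no eigenfunction is distinguished.

This restriction has persisted. Sample eigenvectors at a multiple eigenvalue stay random in the limit (Anderson [1963]), while the projections converge (Dauxois et al. [1982]). The minimax results of Bourarach et al. [2026], Holzmann and Wilk [2026] and Chang and Hu [2026] concern eigenvalues, eigenfunctions separated by a gap, or whole subspaces.

Ambiguity alone does not rule out a rate, because a convention might select one eigenfunction. We therefore allow every convention and every estimator, and determine how far Theorem 17 can be extended uniformly over a class of covariances. The answer depends on the parity of the multiplicity $r$. In the model of Section 2.1, with a fixed gap and $D$ admissible frequencies, put

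$$L=\begin{cases}D-r+1,& r\text{ even},\\ (r+1)/2,& r\text{ odd}.\end{cases}\tag{1.1}$$

One can compute $L$ candidates of which one converges to a fixed eigenfunction, up to sign, at the rate of the covariance estimator. No shorter list does this uniformly, and no single estimator succeeds with guaranteed probability above $1/L$. For odd $r$ the lower bounds require $D\ge D_0(r)$, where one can take $D_0(3)=6$. Thus a double eigenvalue needs $D-1$ candidates, whereas a triple eigenvalue never needs more than two.

Our criterion is a version of global stability and list replicability, for which Chase et al. [2023] and Dixon et al. [2023] proved topological lower bounds in other learning problems. Continuous choices of finitely supported measures were studied by Dym et al. [2024], Knudsen and Weinberger [2024] and Dranishnikov and Jauhari [2024]. Our even case adapts the rational cup-length bound of the last paper and adds an explicit tolerance.

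The odd case is the main contribution. The closest work is Burago et al. [2010], who choose non-round convex bodies continuously in all subspaces of a given odd dimension. They use equivariant maps of degree zero due to Floyd and to Hsiang and Hsiang, and our construction for $r=3$ is a direct use of that idea. To our knowledge, neither the upper nor the lower bound $(r+1)/2$ was known for general odd $r$.

The paper is organized as follows. Section 2 presents the model, the estimator and the results, and applies them to the spatial Wiener process. Section 3 contains the proofs, and Section 4 a discussion.

## 2 Spatial FPCA in Multi-dimensional Eigenspaces

### 2.1 Theory

We observe

$$Y^i_{nm}=X^i\left(\tfrac nN,\tfrac mM\right)+\epsilon^i_{nm},\qquad i\le I,\ n\le N,\ m\le M.$$

The $X^i$ are independent centred Gaussian processes on $[0,1]^2$ with covariance $G$. The errors are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of each other and of the $X^i$. We identify kernels with operators and write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $G$. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the operator norm, and $P_E$ is the orthogonal projection onto $E$.

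Fix integers $k,r\ge1$ and constants $\kappa,\gamma,R>0$. The class $\mathcal G$ consists of the covariances with the following properties:

(a) $G$ is bounded by $\kappa$ and has Lipschitz constant at most $\kappa$.

(b) $\lambda_k=\dots=\lambda_{k+r-1}$, and every other $\lambda_j$ differs from this value by at least $\gamma$.

(c) Every $f$ in the eigenspace $E(G)$ of $\lambda_k$ satisfies $\|\nabla f\|\le R\|f\|$.

Let

$$V=\operatorname{span}\{\cos(\pi jt)\cos(\pi l\tau):\ j,l\ge0,\ \pi^2(j^2+l^2)\le R^2\},\qquad D=\dim V.$$

We assume $D\ge r$ and write $\mathrm{Gr}$ for the Grassmann manifold of $r$-dimensional subspaces of $V$. Let $V'$ be spanned by $k-1$ further cosine products. We take $\kappa$ large enough that $\mathcal G$ contains the compact family

$$G_E=\gamma P_E+2\gamma P_{V'},\qquad E\in\mathrm{Gr}.\tag{2.1}$$

Signs are ignored throughout. We identify a unit function with the line it spans, and a line with its projection. The distance between lines is

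$$d(f,g)=\sqrt{1-\langle f,g\rangle^2}=\|f\otimes f-g\otimes g\|.$$

**Definition 1.** The *best guaranteed probability* at tolerance $\delta$ is

$$p(\delta)=\sup_{\hat\rho}\ \inf_{G\in\mathcal G}\ \sup_{\rho\in E(G),\,\|\rho\|=1}\ \Pr\nolimits_G\big(d(\hat\rho,\rho)<\delta\big),$$

where $\hat\rho$ ranges over all estimators of norm one, including randomized ones.

The inner supremum covers every convention $G\mapsto\rho$, even one that is discontinuous or depends on the sample size.

### 2.2 Estimation

A *line field* on an open set $U\subset\mathrm{Gr}$ assigns to each $E\in U$, continuously, a line $\ell(E)\subset E$. By Lemma 4 below, $\mathrm{Gr}$ is covered by $L$ open sets carrying smooth line fields $\ell_1,\dots,\ell_L$. Take a subordinate smooth partition of unity $\chi_1,\dots,\chi_L$. Then $W_j=\chi_j\ell_j$, extended by zero, is a smooth operator-valued function on $\mathrm{Gr}$.

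Given a symmetric kernel estimate $\hat G$, proceed as follows.

1. Let $\hat P$ project onto the eigenfunctions number $k,\dots,k+r-1$ of $\hat G$.
2. Let $\hat F\in\mathrm{Gr}$ be spanned by the $r$ leading eigenfunctions of $P_V\hat PP_V$.
3. For $j=1,\dots,L$, let $\hat\rho^{(j)}$ be the leading unit eigenfunction of $\hat PW_j(\hat F)\hat P$.

If a step is undefined, the candidates concerned are set equal to the constant $1$.

### 2.3 Overview of consistency results

**Theorem 1 (Theorem for eigenfunction estimation).** *Let $L$ be given by (1.1).*

*(i) There is a constant $C=C(r,R,\gamma)$ such that every $G\in\mathcal G$ has an index $j$ and a unit function $\rho\in E(G)$ with*

$$d(\hat\rho^{(j)},\rho)\le C\|\hat G-G\|\qquad\text{for all }\hat G.$$

*(ii) For each odd $r$ there is a finite $D_0(r)$, with $D_0(1)=1$ and $D_0(3)=6$, such that the following holds. Let $r$ be even, or let $r$ be odd and $D\ge D_0(r)$. Then for all $I,N,M$ and every estimator $\hat\rho$ there is a $G\in\mathcal G$ with*

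$$\Pr\nolimits_G\Big(d(\hat\rho,\rho)<\frac1{8L}\Big)\le\frac1L\qquad\text{for every unit }\rho\in E(G).$$

**Corollary 2.** *Let $r$ and $D$ be as in (ii), and let $I\to\infty$ and $M\ge N\to\infty$. If $\delta_I\le1/(8L)$ and $\delta_I/(I^{-1/2}+N^{-1})\to\infty$, then*

$$p(\delta_I)\longrightarrow\begin{cases}1/(D-r+1),& r\text{ even},\\ 2/(r+1),& r\text{ odd}.\end{cases}$$

*Moreover, $L$ is the least length of a list of estimators which, with probability tending to one uniformly over $\mathcal G$, has a member within $\delta_I$ of a non-random unit function in $E(G)$.*

Part (i) is deterministic. It therefore passes any rate for $\hat G$ on to a candidate, including the rate $1/(\sqrt Ih^4)$ of Winzenborg [2011, Theorem 16].

### 2.4 Example: Spatial Wiener process

The spatial Wiener process has the eigenvalues $16/(\pi^4n^2)$ for odd $n$. The corresponding eigenfunctions are $2\sin(\pi at/2)\sin(\pi b\tau/2)$ with $ab=n$. The multiplicity is the number of divisors of $n$, so it is odd exactly when $n$ is a square.

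The gradients of these eigenfunctions are orthogonal. Hence the least $R$ for which (c) holds is given by $R^2=\pi^2(1+n^2)/4$. With this $R$, small $\gamma$ and large $\kappa$, the class $\mathcal G$ contains the Wiener covariance, and Corollary 2 yields the following values.

| $n$ | multiplicity $r$ | $D$ | limit of $p(\delta_I)$ |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 3 | 2 | 4 | 1/3 |
| 5 | 2 | 8 | 1/7 |
| 7 | 2 | 13 | 1/12 |
| 9 | 3 | 22 | 1/2 |

*Table 2.1: Best guaranteed probabilities over the classes associated with the five eigenspaces in Winzenborg [2011, Table 3.1].*

If $R$ is increased, the three middle probabilities tend to zero and the last one stays at $1/2$.

## 3 Consistency Results

### 3.1 Tools from homotopy theory

The following published results are needed only for odd $r\ge5$. Spaces are replaced by their singular simplicial sets where necessary.

**(T1)** A diagram $Z$ of simply connected spaces has a nonempty homotopy limit if $\lim^{j+1}\pi_jZ=0$ for all $j\ge2$. For a contravariant diagram $B$ there is a spectral sequence $\lim^pH^j(B(\cdot))\Rightarrow H^{p+j}(\operatorname{hocolim}B)$. See Bousfield and Kan [1972, Chapters XI and XII] and Wojtkowiak [1987].

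**(T2)** Localization at mod 2 homology is a functor $\mathcal L$ with a natural map $K\to\mathcal LK$. The space $K$ is *local* if this map is a weak equivalence. A simply connected space whose homotopy groups are finite 2-groups is local. Homotopy limits of local spaces are local, and hence so is the space of sections of a bundle with local fibre. For a simply connected finite complex $K$, the space $\mathcal LK$ is simply connected and $\pi_j\mathcal LK=\pi_jK\otimes\mathbb Z_2$, with $\mathbb Z_2$ the 2-adic integers. See Bousfield [1975].

**(T3)** The mod 2 completion $K\to K^\wedge$ is the limit of a functorial tower of fibrations of Kan complexes $K^{(s)}$. If $K$ is a finite complex, each $K^{(s)}$ has finitely many components and finite homotopy groups. If $K$ is a connected simplicial abelian group whose homotopy groups are finite 2-groups, then $K\to K^\wedge$ is a weak equivalence. See Bousfield and Kan [1972, Part I].

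**(T4)** Let $H$ be a finite 2-group, $K$ a finite $H$-complex and $EH$ a contractible free $H$-complex. Then the natural map $(K^H)^\wedge\to\operatorname{Map}(EH,K^\wedge)^H$ is a weak equivalence. This is the generalized Sullivan conjecture; see Carlsson [1991] and Lannes [1992] for proofs.

### 3.2 Lemmata for the upper bound

Write $[f]=\{1,\dots,f\}$, and let $\mathfrak S_f$ be its permutation group. For $r=2q+1$, let $\mathcal C$ be the category whose objects are $[1],[3],\dots,[r]$ and whose morphisms are the injections.

Let $K_f$ be the nerve of $\mathcal C/[f]$. Its vertices are the words of odd length in $[f]$ without repeated letters. It is contractible because $\mathcal C/[f]$ has a terminal object. We repeatedly use the fact that a 2-group acting on a set of odd size has an odd number of fixed points.

The first lemma uses the singular set argument of Brown [1975].

**Lemma 3 (Lemma for higher limits).** *For every functor $A$ from $\mathcal C$ to $\mathbb Z_2$-modules, $\lim^pA=0$ for $p>q$.*

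*Proof.* The values of $A$ on the sets of size at least $f$ form a subfunctor. By the long exact sequences, we may assume that $A$ vanishes except at one object $[f]$. The standard complex computing $\lim^*A$ is then

$$\operatorname{Hom}_{\mathfrak S_f}\big(C_*(K_f,K_f'),A[f]\big),$$

where $K_f'$ is spanned by the words of length less than $f$. Let $Q\subset\mathfrak S_f$ be a Sylow 2-subgroup. Averaging over its odd number of cosets shows that this complex is a direct summand of the one formed with $\operatorname{Hom}_Q$.

Let $\Delta$ be the order complex of the subsets of $[f]$ of odd size, and $\Delta'$ that of the proper ones. Forgetting the order of the letters is an equivalence of categories. It gives an equivariant homology equivalence $(K_f,K_f')\to(\Delta,\Delta')$.

For a nontrivial subgroup $H\subset Q$, the fixed set $[f]^H$ is proper and of odd size. The inclusions $S\supset S\cap[f]^H\subset[f]^H$ contract both $\Delta^H$ and $(\Delta')^H$. Put $\Delta_0=\bigcup_{H\ne1}\Delta^H$. The family of the $\Delta^H$ is closed under intersection, so Mayer–Vietoris shows that $\Delta'\cap\Delta_0\to\Delta_0$ is a homology equivalence. Therefore

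$$C_*(K_f,K_f')\longrightarrow C_*(\Delta,\Delta'\cup\Delta_0)$$

is a homology equivalence. Both sides are complexes of free $\mathbb ZQ$-modules, so it is a $Q$-equivariant chain homotopy equivalence. The right side vanishes above degree $(f-1)/2\le q$. □

**Lemma 4 (Lemma for covering).** *For every $D\ge r$, the manifold $\mathrm{Gr}$ is covered by $L$ open sets, each carrying a smooth line field.*

*Proof.* Continuous fields suffice, since they can be approximated by smooth ones. The case $r=1$ is trivial.

**Part A: even $r$.** Take orthonormal $v_1,\dots,v_{D-r+1}\in V$. They cannot all be orthogonal to $E$. On the set where $P_Ev_j\neq0$, use the line spanned by $P_Ev_j$.

**Part B: $r=3$.** The symmetric endomorphisms $A$ of $E$ with $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=1$ form a bundle of 4-spheres over $\mathrm{Gr}$. Let $\phi(A)$ be the normalization of $A^2-\frac13\mathrm{id}$. It is defined because three numbers $\pm3^{-1/2}$ cannot sum to zero.

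We have $\phi(-A)=\phi(A)$, and the antipodal map of $S^4$ has degree $-1$. So $\phi$ has degree zero and is null-homotopic on a fibre. It also commutes with isometries. Consequently, if $A$ is a section over a skeleton of $\mathrm{Gr}$, then $\phi\circ A$ extends over the next skeleton. Induction gives a global section. At every point its largest or its smallest eigenvalue is simple, which gives two open sets with line fields.

**Part C: $r=2q+1\ge5$.** We use a homology decomposition, in the manner of Jackowski et al. [1992]. Let $B=BO(r)$ be the space of $r$-planes in $\mathbb R^\infty$. Let $\mathcal J\to B$ be the bundle whose fibre at $E$ is the join of $q+1$ copies of the projective space $\mathbb P(E)$. A section $\sum_{j=0}^qt_j\ell_j$ provides line fields on the $q+1$ open sets $\{t_j>0\}$, which we can restrict to $\mathrm{Gr}\subset B$. It is therefore enough to find a section.

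The reduced integral homology groups of $\mathbb{RP}^{2q}$ are finite 2-groups. The fibre of $\mathcal J$ has the same property and is simply connected. By Serre's theorem its homotopy groups are finite 2-groups.

Let $B(f)$ be the space of tuples $(E;\ell_1,\dots,\ell_f)$ with $E\in B$ and mutually orthogonal lines $\ell_i\subset E$. Forgetting and permuting lines makes this a contravariant diagram on $\mathcal C$ over $B$. Put $\mathcal Y=\operatorname{hocolim}B(f)$.

*Step 1: $\mathcal J$ has a section over $\mathcal Y$.* Let $Z(f)$ be the space of sections of $\mathcal J$ pulled back to $B(f)$. It is local by (T2), and $\operatorname{holim}Z$ is the space of sections over $\mathcal Y$.

Let $J(f)$ be the join of $q+1$ copies of the finite set $[f]$. Sending $\sum t_ji_j$ to the section $\sum t_j\ell_{i_j}$ defines a natural map $J(f)\to Z(f)$. We obtain maps of diagrams

$$\mathcal LJ\longrightarrow\mathcal LZ\xleftarrow{\ \simeq\ }Z.$$

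Each $J(f)$ is $(q-1)$-connected, and $q\ge2$. By (T2), $\pi_j\mathcal LJ$ is a diagram of $\mathbb Z_2$-modules that vanishes for $j<q$. Lemma 3 gives $\lim^{j+1}\pi_j\mathcal LJ=0$ for $j\ge q$. By (T1), $\operatorname{holim}\mathcal LJ$ is nonempty, and hence so is $\operatorname{holim}Z$.

*Step 2: $\mathcal Y\to B$ is an isomorphism in mod 2 cohomology.* Put $A=H^*(B(r);\mathbb F_2)=\mathbb F_2[x_1,\dots,x_r]$. Since $B(f)\simeq BO(1)^f\times BO(r-f)$, we have, naturally in $[f]$,

$$H^*(B(f);\mathbb F_2)=A^{\mathfrak S_{r-f}}=\operatorname{Hom}_{\mathfrak S_r}\big(\mathbb F_2[\operatorname{Inj}([f],[r])],A\big).$$

The higher limits of this diagram are thus computed by $\operatorname{Hom}_{\mathfrak S_r}(C_*(K_r;\mathbb F_2),A)$.

For every 2-subgroup $H\subset\mathfrak S_r$, the fixed complex $K_r^H$ is a copy of $K_f$ with $f=|[r]^H|$, and so it is contractible. By the equivariant Whitehead theorem, $K_r$ is equivariantly contractible for a Sylow 2-subgroup. Sum the resulting chain contraction over the odd number of cosets. This gives an $\mathfrak S_r$-equivariant contraction of the augmented complex mod 2. Hence the higher limits vanish and $\lim^0=A^{\mathfrak S_r}=H^*(B;\mathbb F_2)$. The spectral sequence in (T1) proves the claim.

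*Step 3: extension to $B$.* Regard $\mathcal Y\to B$ as an inclusion by passing to the mapping cylinder. The obstructions to extending the section lie in $H^*(B,\mathcal Y)$ with local coefficients in finite 2-groups. Since $\pi_1B=\mathbb Z/2$, each coefficient system has a finite filtration with constant quotients $\mathbb F_2$. All obstruction groups therefore vanish by Step 2. □

### 3.3 Lemmata for the lower bound

**Definition 2.** An *$n$-valued field* consists of a finite smooth partition of unity $(\chi_\alpha)$ on $\mathrm{Gr}$ and smooth line fields $\ell_\alpha$ defined near $\operatorname{supp}\chi_\alpha$. At each $E$, the fields $\ell_\alpha$ with $E\in\operatorname{supp}\chi_\alpha$ are required to have at most $n$ distinct germs.

An estimator only yields lines that cluster approximately. The next lemma makes the clusters exact.

**Lemma 5 (Lemma for merging).** *Let $n\ge1$ and $\eta=1/(4n+4)$. Suppose that finitely many open sets $U_\alpha$ with smooth line fields $s_\alpha$ cover $\mathrm{Gr}$, and that at no point are $n+1$ of these lines pairwise more than $\eta$ apart. Then an $n$-valued field exists.*

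*Proof.* Take a smooth partition of unity $(\chi_\alpha)$ subordinate to the cover. For $x\in\mathrm{Gr}$, form a graph on $\mathcal A(x)=\{\alpha:x\in\operatorname{supp}\chi_\alpha\}$ by joining $\alpha$ and $\beta$ when $d(s_\alpha(x),s_\beta(x))\le\eta$.

This graph has no independent set of size $n+1$. It thus has at most $n$ components, and its shortest paths have at most $2n$ vertices. Two lines in one component are therefore within $(2n-1)\eta<1/2$ of each other. Choose a representative of each component, and write $\alpha^x$ for the one representing $\alpha$.

Each $y\in\mathrm{Gr}$ has an open neighbourhood $O_y\subset\bigcap_{\alpha\in\mathcal A(y)}U_\alpha$ such that, for $x\in O_y$:

- the graph at $x$ is a subgraph of the graph at $y$;
- $d(s_\alpha(x),s_{\alpha^y}(x))<1/2$ for all $\alpha\in\mathcal A(y)$.

Take a smooth partition of unity $(\zeta_y)$ subordinate to a finite subcover by these sets, and define the operators

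$$T_\alpha=\sum_{y:\ \alpha\in\mathcal A(y)}\zeta_y\,s_{\alpha^y}.$$

If $\alpha\in\mathcal A(x)$, every $y$ with $x\in\operatorname{supp}\zeta_y$ occurs in this sum. Hence $\|T_\alpha(x)-s_\alpha(x)\|<1/2$, and the largest eigenvalue of $T_\alpha(x)$ is positive and simple. Its eigenline defines a smooth line field $\ell_\alpha$ near $\operatorname{supp}\chi_\alpha$.

If $\alpha$ and $\beta$ lie in one component at $x$, then $\alpha^y=\beta^y$ for all these $y$. So $T_\alpha=T_\beta$ near $x$, and there are at most $n$ germs. □

**Lemma 6 (Lemma for even multiplicity).** *If $r$ is even and $n=D-r\ge1$, there is no $n$-valued field.*

*Proof.* Suppose there is one, and lift it to the manifold $\widetilde{\mathrm{Gr}}$ of oriented planes. Let $e$ be an Euler form of the tautological bundle. Its unit sphere bundle, with projection $\pi$, carries a form $\psi$ with $\mathrm d\psi=-\pi^*e$ (Bott and Tu [1982, Section 11]). After averaging over the antipodal map, $\psi$ descends to the projective bundle and satisfies the same equation.

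Put $\omega_\alpha=\ell_\alpha^*\psi$. Then

$$\mathrm d\sum_\alpha\chi_\alpha\omega_\alpha=-e+\beta,\qquad\beta=\sum_\alpha \mathrm d\chi_\alpha\wedge\omega_\alpha.$$

At a given point, collect the terms with equal germs. This gives $\beta=\sum_a\theta_a\wedge\omega_a$ with at most $n$ one-forms $\theta_a$, whose sum is zero. Any exterior product of $n$ of the $\theta_a$ vanishes. Hence $\beta^n=0$ and $[e]^n=0$.

On the other hand, $[e]^n$ is the Euler class of $n$ copies of the tautological bundle, whose total rank is $rn=\dim\widetilde{\mathrm{Gr}}$. Fix $E_0$ and an orthonormal basis $v_1,\dots,v_n$ of $E_0^\perp\subset V$. The section $E\mapsto(P_Ev_i)_i$ vanishes exactly at the two orientations of $E_0$. Its derivative there is the isomorphism $A\mapsto(A^Tv_i)_i$ on $\operatorname{Hom}(E_0,E_0^\perp)$.

Since $r$ is even, the orientation of $E$ alone orients the tangent space $\operatorname{Hom}(E,E^\perp)$. Every isometry of $V$ therefore preserves the orientations of both base and bundle. A reflection fixing $E_0^\perp$ pointwise preserves the section and exchanges its two zeros. The zeros thus have equal indices, and $\int e^n=\pm2$, a contradiction. □

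For odd $r$ the real Euler class vanishes, and a different obstruction is needed.

**Lemma 7 (Lemma for odd multiplicity).** *Let $r=2q+1\ge3$. For all sufficiently large $D$ there is no $q$-valued field. For $r=3$ this holds for $D\ge6$.*

*Proof.* For $r=3$, such a field is a line subbundle $\ell$ of the tautological bundle. When $D\ge6$, the mod 2 cohomology of $\mathrm{Gr}$ agrees with $\mathbb F_2[w_1,w_2,w_3]$ up to degree three. In particular, $x=w_1(\ell)$ is $0$ or $w_1$. The tautological bundle tensored with $\ell$ has a nowhere vanishing section, so $w_3+w_2x+w_1x^2+x^3=0$. This gives $w_3=0$ or $w_3+w_1w_2=0$, and both are false.

Now let $q\ge2$, and suppose that $q$-valued fields exist for arbitrarily large $D$. Parts A to C turn these fields into a chain map between two finite complexes. Part D shows that no such map exists.

Let $\mathcal M$ be the space of probability measures on $\mathbb{RP}^{r-1}$ with at most $q$ atoms. The moments of degree $4q$ embed it equivariantly, as a compact semialgebraic set, in a representation of $O(r)$. It is thus a finite $H$-complex for every finite $H\subset O(r)$. Expressing $\sum_\alpha\chi_\alpha(E)\delta_{\ell_\alpha(E)}$ in an orthonormal basis of $E$ gives continuous $O(r)$-equivariant maps

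$$\mathrm{St}(r,D)\longrightarrow\mathcal M.\tag{3.1}$$

Here $\mathrm{St}(r,D)$ is the Stiefel manifold, which is $(D-r-1)$-connected.

**Part A: fixed points.** A *matching* $\mu$ is a set of disjoint pairs in $[r]$. Fix an integer $v$ with $2^v>q$. Let $H_\mu\subset O(r)$ be generated by all diagonal sign matrices and, for each pair in $\mu$, the rotation through $\pi/2^v$ in its coordinate plane. These are finite 2-groups, and they increase with $\mu$. Let $\Sigma_\mu$ be the $(q-1)$-skeleton of the simplex whose vertices are the indices not matched by $\mu$.

Suppose that $\xi\in\mathcal M$ is fixed by $H_\mu$. A line with nonzero projection onto a matched plane has an orbit of size at least $2^v>q$. So all atoms of $\xi$ lie in the span of the unmatched coordinates. The matrix $\int\ell\,\xi(\mathrm d\ell)$ is positive semi-definite, with trace one and rank at most $q$. It commutes with all sign matrices and is therefore diagonal. Taking its diagonal defines continuous maps

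$$\mathcal M^{H_\mu}\longrightarrow\Sigma_\mu,\tag{3.2}$$

compatible with inclusions of matchings.

**Part B: a common homotopy fixed point.** Let $\Gamma$ be the countable discrete group generated by all $H_\mu$. Exhaust the standard contractible free simplicial $\Gamma$-set $E\Gamma$ by an increasing sequence of invariant subcomplexes $E_s$, each with finitely many orbits of cells.

For large $D$, connectivity gives an equivariant map from $E_s$ to $\mathrm{St}(r,D)$. By (3.1) and (T3), the space $\operatorname{Map}_\Gamma(E_s,\mathcal M^{(s)})$ is nonempty and has finitely many components. These spaces form a tower of fibrations. König's lemma gives a compatible sequence of components, and path lifting then gives a point in the limit.

Thus $Z=\operatorname{Map}(E\Gamma,\mathcal M^\wedge)$ has a point $z$ fixed by $\Gamma$, and in particular by every $H_\mu$.

**Part C: a chain map.** Put $\Lambda=\mathbb Z/2^u$ with $2^u>2\,q!\,r!$. All chains now have coefficients in $\Lambda$. Let $\Lambda\Sigma_\mu$ be the simplicial set whose simplices are the singular chains of $\Sigma_\mu$ with coefficient sum one. Subtracting a base point identifies it with a connected simplicial abelian group with homotopy groups $\tilde H_*(\Sigma_\mu;\Lambda)$. From (T4), (3.2) and (T3) we obtain maps, natural in $\mu$,

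$$Z^{H_\mu}\xleftarrow{\ \simeq\ }(\mathcal M^{H_\mu})^\wedge\longrightarrow(\Lambda\Sigma_\mu)^\wedge\xleftarrow{\ \simeq\ }\Lambda\Sigma_\mu.$$

Pass to chains and continue with

$$C_*(\Lambda\Sigma_\mu)\longrightarrow C^{\rm sing}_*(\Sigma_\mu)\xleftarrow{\ \simeq\ }C^{\rm simp}_*(\Sigma_\mu).$$

The first of these two maps evaluates formal sums, and the second uses the order of $[r]$. All the maps preserve augmentations, and every backward arrow is a homology equivalence.

Consider the unit cube with one coordinate for each pair in $[r]$. Let $\mathcal K$ be the subcomplex of points whose support is a matching. Its cells are indexed by matchings $\mu\subset\nu$: the cube $[\mu,\nu]$ has coordinates $1$ on $\mu$ and $0$ outside $\nu$. Let $\mathcal K_\mu\subset\mathcal K$ be the subcomplex on which the coordinates in $\mu$ equal $1$.

Sending all vertices to $z$ and all other cells to zero defines compatible chain maps $C_*(\mathcal K_\mu)\to C_*(Z^{H_\mu})$. Now $\mu\mapsto C_*(\mathcal K_\mu)$ is a bounded complex of free diagrams, with the generator $[\mu,\nu]$ placed at $\mu$. Maps out of it therefore lift, up to chain homotopy, through each backward arrow. We arrive at compatible chain maps

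$$\varphi:C_*(\mathcal K_\mu)\longrightarrow C_*^{\rm simp}(\Sigma_\mu)$$

that preserve augmentations. Put $\Phi=\sum_{w\in\mathfrak S_r}w\varphi w^{-1}$. This is an $\mathfrak S_r$-equivariant chain map with three properties:

1. The image of each vertex has coefficient sum $r!$.
2. The chain $\Phi[\mu,\nu]$ involves no index matched by $\mu$.
3. $\Phi$ vanishes in degree $q$, since $\dim\Sigma_\emptyset=q-1$.

**Part D: the contradiction.** Regard a simplicial $j$-chain $c$ as an alternating function of $j+1$ indices, so that

$$(\partial c)(i_1,\dots,i_j)=\sum_ic(i,i_1,\dots,i_j).$$

Let $p_a=\{2a-1,2a\}$ and $\nu_j=\{p_1,\dots,p_j\}$, and orient cubes by this order of the pairs. For $0\le j\le q$ define

$$c_j=\Phi[\emptyset,\nu_j],\qquad b_j=c_j(r,1,3,\dots,2j-1).$$

Equivariance and property 1 give $rb_0=r!$. Property 3 gives $b_q=0$. For $1\le j\le q$ we evaluate the identity

$$\partial c_j=\sum_{a=1}^j(-1)^{a-1}\Big(\Phi[\{p_a\},\nu_j]-\Phi[\emptyset,\nu_j\setminus\{p_a\}]\Big)$$

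at $(1,3,\dots,2j-1)$.

On the left, each of the $r-2j$ unmatched indices $i$ contributes $b_j$, by equivariance. The indices $i=2a-1$ contribute zero. The contribution of $i=2a$ equals its own negative, because transposing $2a-1$ and $2a$ fixes the oriented cube and exchanges two arguments.

On the right, the terms $\Phi[\{p_a\},\nu_j]$ contribute zero by property 2. In each remaining term, move the argument $2a-1$ to the front, which gives the sign $(-1)^{a-1}$. After relabelling, the term contributes $-b_{j-1}$.

Multiplying by two removes the contributions of the indices $2a$, and we obtain

$$2(r-2j)\,b_j=-2j\,b_{j-1}.$$

Iterating this relation yields

$$0=2\prod_{j=0}^q(r-2j)\;b_q=(-1)^q\,2\,q!\,r!\qquad\text{in }\mathbb Z/2^u,$$

contrary to the choice of $u$. □

### 3.4 Principal components

*Proof of Theorem 1 (i).* Put $\varepsilon=\|\hat G-G\|$, $E=E(G)$ and $P=P_E$. Since $d\le1$, we may assume that $\varepsilon$ is smaller than a constant depending on $r,R,\gamma$. Weyl's inequality and the Davis–Kahan theorem give $\|\hat P-P\|\le C\varepsilon$.

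Let $R_+^2$ be the least value of $\pi^2(j^2+l^2)$ exceeding $R^2$. For $f\in E$, the cosine expansion and (c) give

$$R_+^2\|f-P_Vf\|^2\le\|\nabla f\|^2\le R^2\|f\|^2.$$

Hence $\|P_Vf\|\ge c\|f\|$ with $c^2=1-R^2/R_+^2>0$. It follows that $F=P_VE$ belongs to $\mathrm{Gr}$. The operator $P_VPP_V$ has range $F$, and its nonzero eigenvalues are at least $c^2$. Davis–Kahan now gives $\|P_{\hat F}-P_F\|\le C\varepsilon$.

Choose $j$ with $\chi_j(F)\ge1/L$. The operator $PW_j(F)P$ has rank one and norm at least $c^2/L$. Let the unit function $\rho\in E$ span its range. Both $j$ and $\rho$ depend only on $G$. Since $W_j$ is smooth on a compact manifold, it is Lipschitz, and so

$$\|\hat PW_j(\hat F)\hat P-PW_j(F)P\|\le C\varepsilon.$$

A last application of Davis–Kahan proves (i). □

*Proof of Theorem 1 (ii).* We may assume $L\ge2$. Put $\delta=1/(8L)$, and suppose that the assertion fails for $\hat\rho$. Then every $E\in\mathrm{Gr}$ contains a line $\ell$ with

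$$\Pr\nolimits_{G_E}\big(d(\hat\rho,\ell)<\delta\big)>1/L.\tag{3.3}$$

Under (2.1), the data are nondegenerate Gaussian with a covariance matrix that is continuous in $E$. Their law is therefore continuous in total variation. By Fatou's lemma, the left side of (3.3) is lower semicontinuous in $(E,\ell)$. Projecting $\ell$ onto nearby planes thus gives a smooth local line field satisfying (3.3). Finitely many such fields cover $\mathrm{Gr}$.

At no point can $L$ of these lines be pairwise more than $2\delta$ apart, since the events in (3.3) would be disjoint with total probability above one. Lemma 5 with $n=L-1$ gives an $(L-1)$-valued field. This contradicts Lemma 6 for even $r$, and Lemma 7, whose threshold we take as $D_0(r)$, for odd $r$. □

*Proof of Corollary 2.* Let $\hat G$ be the step function with values $I^{-1}\sum_iY^i_{nm}Y^i_{n'm'}$ on the products of grid cells. Each value has variance at most $2(\kappa+\sigma^2)^2/I$. The discretization error is at most $2\kappa/N$, and the bias from the noise has operator norm $\sigma^2/(NM)$. Hence

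$$\sup_{G\in\mathcal G}\mathbb E\|\hat G-G\|=O(I^{-1/2}+N^{-1}).$$

By (i) and Markov's inequality, the list of $L$ candidates succeeds with probability tending to one uniformly. Choosing a member uniformly at random gives $\liminf p(\delta_I)\ge1/L$, while (ii) gives $p(\delta_I)\le1/L$. A random member of a shorter successful list would contradict (ii). □

## 4 Summary and Discussion

Over the class $\mathcal G$, the assumption of a simple eigenvalue can be removed from the eigenfunction rate at the price of a list of $L$ candidates. This price is exact for even multiplicities, and for odd multiplicities once $D\ge D_0(r)$. The lower bound holds at every sample size and already for trigonometric polynomial covariances, so more data or better smoothing cannot remove it.

It also limits comparisons between runs. Take the covariance supplied by Theorem 1 (ii) and two independent copies of the estimator. By conditioning on the first copy, the probability that it lies within $1/(16L)$ of both the second copy and some line in $E(G)$ is at most $1/L$.

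The lower bounds concern uniform guarantees and non-random targets. At one fixed covariance, projecting a reference function onto the estimated eigenspace works whenever that function is not orthogonal to the true eigenspace.

For odd $r$, some condition on $D$ is necessary. If $r=3$ and $V=\mathbb R^4=\mathbb C^2$, multiplying the normal of $E$ by $i$ gives a global line field, so one candidate suffices. For odd $r\ge5$, our proofs give neither an explicit $D_0(r)$ nor explicit line fields. The exact values below the threshold, and a practical construction of the $(r+1)/2$ candidates, remain open.
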